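# Exact Balancing for Ordinary and Parametric Maximum Flows in a Nearly Linear Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarjan, Ward, Zhang, Zhou, and Mao showed that round-robin arc-balancing finds a maximum flow in $O(n^2\log(nU))$ passes over an $n$-vertex, $m$-arc network with integer capacities at most $U$. We give a deterministic balancing algorithm that needs $O(n\log^7 n)$ passes for arbitrary real capacities and ends with an exactly balanced pseudoflow. A pass takes $O(m)$ operations and $O(\log n)$ parallel time, and may include global steps such as taking a maximum. With one more logarithmic factor, the algorithm finds minimum cuts of a parametric network for all parameter values, provided that only the source arcs vary and that their capacities are affine with non-negative, polynomially bounded integer slopes. For a single maximum flow, the best published strongly polynomial algorithm with comparable work is randomized and has depth $\tilde O(m)$. Our depth is optimal up to polylogarithmic factors among deterministic algorithms that do polynomial work and only compare affine functions of the capacities.

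## 1 Introduction

Arc-balancing computes a maximum flow by repeatedly evening out the excesses at the two ends of an arc. Tarjan et al. [21] showed that the round-robin version stops after $O(n^2\log(nU))$ passes over the arcs, and that it can need $\Omega(n^2\log U)$. Flow spreads slowly along long paths, every bit of precision costs more passes, and exact balance may be reached only in the limit.

In this paper we remove all three difficulties. We obtain exact balance deterministically in $O(n\log^7 n)$ parallel passes, whatever the capacities. In $O(n\log^8 n)$ passes we solve the monotone parametric minimum cut problem for affine source capacities with polynomially bounded integer slopes. This includes the main special case of [21], in which every source arc has capacity $\lambda$.

The algorithm *guesses* the direction in which each edge is saturated, and then balances just accurately enough to prove some guesses wrong. Balancing is slow only if many vertex-disjoint edges were guessed wrongly. An online learning rule, combined with contraction, limits the total number of such disjoint errors to $O(n\log^3 n)$. The errors thus pay for the passes, and ranges of capacities in which the guess is right cost nothing.

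We finish this section with terminology and review related work in Section 2. Section 3 gives the balancing routine and Section 4 the guessing rule. Section 5 combines them. Section 6 derives the bounds for ordinary and parametric flows, together with a lower bound. Section 7 mentions limitations and open problems.

A *network* has $n\ge2$ vertices and at most $m$ arcs, where $n\le m\le n^2$. Each arc $(v,w)$ has a reversal $(w,v)$, and the two form an *edge*. Each arc has a finite real capacity $c(v,w)$, and each vertex has a real *supply* $b(v)$. Input capacities are non-negative. Our algorithm lowers capacities but keeps the *width* $c(v,w)+c(w,v)$ of each edge non-negative. A *pseudoflow* is an antisymmetric function $f\le c$ on the arcs. It defines *excesses* $e(v)=b(v)+\sum_u f(u,v)$ and *residual capacities* $r=c-f$. An arc is *residual* if $r>0$ and *saturated* otherwise. A source and a sink appear only in Section 6.

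Each vertex also has an integer *slope* $\sigma(v)\ge0$, bounded by a fixed polynomial in $n$. It is *loaded* if $\sigma(v)>0$. We shall contract sets of vertices, adding their supplies and slopes and keeping parallel edges. We write $|v|$ for the number of input vertices in $v$, and $n,m$ always refer to the input. Given a real *offset* $\mu$, the *weight* and *height* of $v$ are
$$\omega(v)=|v|+3n\sigma(v),\qquad h(v)=\frac{e(v)+\mu|v|}{\omega(v)}.$$
The *drop* of $(v,w)$ is $h(v)-h(w)$. A pseudoflow is *balanced* if no residual arc has positive drop. By convexity, this holds exactly when it minimizes $\sum_v\omega(v)h(v)^2$. For a given offset the balanced heights are therefore unique, and every pseudoflow with these heights is balanced.

Give each input vertex the height of the vertex containing it. Let $\operatorname{med}h$ be the lower median height of the loaded input vertices, or zero if there are none. A *solution* is a pseudoflow that is balanced at an offset $\mu$ with $\operatorname{med}h=\mu$. Slopes and offsets serve only the parametric problem. If all slopes are zero, a solution of the input network is just a pseudoflow that admits no arc-balancing move.

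A *pass* is a computation of $O(m)$ arithmetic operations and comparisons that takes $O(\log n)$ time on a PRAM. A typical pass updates a few numbers on each arc and sums them at each vertex. We charge $j$ passes for any auxiliary computation of $O(jm)$ operations and $O(j\log n)$ parallel time.

## 2 Related Work

**Maximum Flows.** For polynomially bounded integer capacities, maximum flows can be found in almost-linear time [5], and a recent preprint gives near-linear expected time [23]. In parallel, $\tilde O(m+n^{1.5})$ work and $\tilde O(\sqrt n)$ depth suffice [3]. All these bounds grow with $\log U$.

For arbitrary capacities, $O(nm)$ sequential time is known [16]. The classical parallel algorithms take $O(n^2\log n)$ time [10, 20]. The closest result to ours is that of Karczmarz and Pilarski [13]. They parallelize the algorithm of Dadush et al. [6] to obtain $\tilde O(nm)$ work and $\tilde O(m)$ depth, using randomization. We lower the depth to $\tilde O(n)$, remove the randomization, and solve the parametric problem as well. Contracting vertices joined by arcs of very large residual capacity is a standard device in this line of work.

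**Parametric Flows.** Fujishige [8] related nested minimum cuts to quadratic minimization. Gallo et al. [9] compute all the cuts in $O(nm\log(n^2/m))$ time, for arbitrary slopes. Their method is built on preflow-push, whose parallel bound is quadratic in $n$. The divide-and-conquer method of [21] uses $O(\min\{n,\log(nU)\})$ successive maximum flow computations for unit slopes. Non-monotone parametric networks can have exponentially many minimum cuts [4], and Mulmuley [15] turned this fact into parallel lower bounds. Our lower bound is a simple instance of his method.

**Balancing.** Local balancing for flows goes back to Awerbuch and Leighton [2]. The analysis of accelerated random coordinate descent by Ene et al. [7] yields the equivalent of $O(n\log(nU))$ passes, but these are sequential and randomized, and their number depends on $U$. Our routine combines Sherman's area-convex regularizer [19] with optimistic updates [17]. Its restarts resemble recursive regularization [1].

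**Learning Orders.** Hazan, Kale, and Shalev-Shwartz [12] predict pairwise comparisons using matrix exponentials and a recursive decomposition of the triangular matrix. Section 4 adapts their method to handle ties and to make progress on a whole matching at once. It also uses region growing for feedback arc sets [14, 18].

## 3 Balancing with Friction

Suppose one arc of each edge is designated *forward* and the other *backward*. A pseudoflow is *$\varepsilon$-settled* for a vertex labeling if the label drops by at most $\varepsilon$ along each residual forward arc, and by at most zero along each residual backward arc. When we name no labeling, we mean its own heights.

The routine of this section takes a pseudoflow $f_0$, an offset, estimated heights $\bar h$, a scale $\varepsilon>0$, and an integer $K\ge1$. We assume that all widths are at most $R\varepsilon$, where $R\ge 1$. We also assume that $K$, $R$, and the initial values $|h(v)-\bar h(v)|/\varepsilon$ are polynomially bounded. Write $[z]_K$ for the point of $[-K,K]$ nearest to $z$. The routine settles the pseudoflow for the *clipped heights*
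$$\ell(v)=\bar h(v)+[h(v)-\bar h(v)]_{K\varepsilon}.$$

Choose units so that $\varepsilon=1$. Give each forward arc $a=(v,w)$ the price $p_a=[\bar h(w)-\bar h(v)+1/2]_{3K}$, and give its reversal the price $-p_a$. Let $z_v(f)=\omega(v)(h(v)-\bar h(v))$, which is the excess of $v$ plus a constant. Define
$$\Phi(f)=\sum_{a\text{ forward}}p_af(a)+\sum_v\max_{|y|\le K}\bigl(z_v(f)y-\omega(v)y^2/2\bigr).$$
The parameters are
$$\tau=\frac1{128m^2},\quad J=\Bigl\lceil\log_2\frac R\tau\Bigr\rceil,\quad \gamma=\frac1{8(3J+1)},\quad T=\Bigl\lceil\frac K\gamma\Bigl(51+48\ln\bigl(1+\tfrac R\tau\bigr)\Bigr)\Bigr\rceil.$$
Let $\xi$ be the largest power of two not exceeding $\tau^2/(103RT)$. For a vector $x$ on the arcs, $f+x$ denotes the function $f(v,w)+x_{(v,w)}-x_{(w,v)}$. We ignore isolated vertices.

**Settling Algorithm:** Perform stages $j=0,\dots,J$. Stage $j$ keeps $x_a$ in $[\tau,\tau+r(a)]$, where $r$ is the residual capacity for $f_j$, and starts with $x^0_a=\tau$. Write $z^t_v=z_v(f_j+x^t)$, and let $u^t_v$ be the sum of $x^t_a$ over the arcs entering or leaving $v$. For $t=1,\dots,T$, do the following pass.

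> **Vertex step:** Set
> $$y^t_v=\left[\frac{z_v^{t-1}+\sum_{i=1}^{t-1}z^i_v}{t\,\omega(v)+u^{t-1}_v/K}\right]_K.$$
>
> **Arc step:** For $a=(v,w)$ let $\pi^t_a=((y^t_v)^2+(y^t_w)^2)/(2K)$, with $\pi^0=\pi^1$, and let
> $$q^t_a=p_a+3j\gamma+y^t_w-y^t_v+\pi^t_a-\pi^{t-1}_a.$$
> Clip $x^{t-1}_a\exp(-q^t_a/(48K))$ to the permitted interval, and round down to $\tau+\xi\mathbb Z$ to obtain $x^t_a$.

The stage ends with $f_{j+1}=f_j+\bar x$, where $\bar x$ is the average of $x^1,\dots,x^T$. After the last stage, saturate every arc along which the derivative of $\Phi$ at $f_{J+1}$ is at most $-1/4$.

**Lemma 1.** *Under the assumptions above, the settling algorithm takes $O(K\log^3n)$ passes, and its output is $\varepsilon$-settled for its clipped heights.*

*Proof.* Let $\|f\|$ be the sum of $|f|$ over the edges. We first show that stage $j$ satisfies, for every pseudoflow $f$,
$$\Phi(f_{j+1})+3j\gamma\|f_{j+1}-f_j\|\le\Phi(f)+(3j+1)\gamma\|f-f_j\|+\gamma m\tau.\tag{1}$$
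Define
$$\mathcal L(x,y)=\sum_a(p_a+3j\gamma)x_a+\sum_v\bigl(z_v(f_j+x)y_v-\omega(v)y_v^2/2\bigr),$$
and let $P(x)$ be its maximum over $y\in[-K,K]^V$. Let $y^{T+1}$ attain $P(\bar x)$, and put $x^*_a=\tau+\max\{0,f(a)-f_j(a)\}$. Let $\delta^t_v$ be the sum of $|x^t_a-x^{t-1}_a|$ over the arcs at $v$, with $\delta^{T+1}=0$. Let $s^t_v=|y^{t+1}_v-y^t_v|$. Since $0\le\pi^t_a\le K$ and $|q^t_a|\le7K$, we have $x^t\le2x^{t-1}$.

Fix a vertex and omit its subscript. Put
$$F^t(y)=\sum_{i=1}^t(z^iy-\omega y^2/2)-u^ty^2/(2K).$$
The vertex step maximizes $F^{t-1}(y)+z^{t-1}y-\omega y^2/2$ on $[-K,K]$. This function is $(u^{t-1}/K)$-strongly concave, and it differs from $F^t$ by a $2\delta^t$-Lipschitz function. Hence
$$F^t(y^{t+1})\le F^t(y^t)+2\delta^ts^t-u^{t-1}(s^t)^2/(2K).$$
Also, $F^0\le0$ and
$$F^t(y^t)=F^{t-1}(y^t)+z^ty^t-\omega(y^t)^2/2-(u^t-u^{t-1})(y^t)^2/(2K).$$
Sum these relations over $t$ and $v$. The last terms of the second relation total $-\sum_t\langle x^t-x^{t-1},\pi^t\rangle$. Summation by parts bounds this by
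$$K\|x^0\|_1+\sum_t\langle x^{t-1},\pi^t-\pi^{t-1}\rangle\le K\|x^0\|_1+\sum_t\langle x^t,\pi^t-\pi^{t-1}\rangle+\sum_{t,v}\delta^{t+1}_vs^t_v.$$
Since $\mathcal L$ is affine in $x$ and $\sum_vu^T_v=2\|x^T\|_1$, we obtain
$$TP(\bar x)\le\sum_t\bigl(\mathcal L(x^t,y^t)+\langle x^t,\pi^t-\pi^{t-1}\rangle\bigr)+K\|x^0\|_1+K\|x^T\|_1+E,\tag{2}$$
where $E=\sum_{t,v}\bigl((2\delta^t_v+\delta^{t+1}_v)s^t_v-u^{t-1}_v(s^t_v)^2/(2K)\bigr)$.

Let $\mathrm{KL}(x',x)=\sum_a(x'_a\ln(x'_a/x_a)-x'_a+x_a)$. Maximize each term of $E$ over $s^t_v$, use $u^t\le2u^{t-1}$, and apply the Cauchy–Schwarz inequality. This gives
$$E\le6K\sum_{t,v}\frac{(\delta^t_v)^2}{u^{t-1}_v}\le12K\sum_{t,a}\frac{(x^t_a-x^{t-1}_a)^2}{x^{t-1}_a}\le48K\sum_t\mathrm{KL}(x^t,x^{t-1}).$$
The last step follows from Taylor's theorem and $x^t\le2x^{t-1}$.

Before rounding, the arc step ensures
$$\bigl(q^t_a+48K\ln(x^t_a/x^{t-1}_a)\bigr)(x^t_a-x^*_a)\le0.$$
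The left side is $(103KR/\tau)$-Lipschitz in $x^t_a$, so after rounding it is at most $K\tau/T$. Summing over the arcs gives
$$\langle q^t,x^t-x^*\rangle\le48K\bigl(\mathrm{KL}(x^*,x^{t-1})-\mathrm{KL}(x^*,x^t)-\mathrm{KL}(x^t,x^{t-1})\bigr)+K\|x^0\|_1/T.$$
The $t$-th summand of (2) is affine in $x^t$ with gradient $q^t$. We use the last inequality to replace $x^t$ by $x^*$ in it, and the negative terms cancel $E$. For the remaining terms we have $\mathcal L(x^*,y^t)\le P(x^*)$, $\langle x^*,\pi^T-\pi^0\rangle\le K\|x^*\|_1$, $\|x^0\|_1\le\|x^*\|_1$, and
$$\mathrm{KL}(x^*,x^0)-\mathrm{KL}(x^*,x^T)\le\|x^*\|_1\ln(1+R/\tau)+\|x^0\|_1-\|x^T\|_1.$$
By the choice of $T$, it follows that $P(\bar x)\le P(x^*)+\gamma\|x^*\|_1$. Up to a constant, $P(x)$ equals $\Phi(f_j+x)+3j\gamma\|x\|_1$. Moreover $\|x^*\|_1=\|f-f_j\|+\|x^0\|_1$ and $\|\bar x\|_1\ge\|f_{j+1}-f_j\|+\|x^0\|_1$. This proves (1).

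Let $d_j=\|f_{j+1}-f_j\|$. Add (1) for stage $j$ with $f=f_{j+2}$ to (1) for stage $j+1$ with $f=f_{j+1}$. The result is $d_{j+1}\le d_j/2+m\tau$. As $d_0\le mR$, we get $d_J\le3m\tau$. Thus every pseudoflow $f$ satisfies
$$\Phi(f_{J+1})\le\Phi(f)+\|f-f_{J+1}\|/8+m\tau/2.\tag{3}$$

The derivative of $\Phi$ along $a=(v,w)$ is $p_a+y_w-y_v$, where $y=\ell-\bar h$. Each $y_v$ is 1-Lipschitz in $e(v)$. Suppose this derivative is at most $-1/4$ at $f_{J+1}$ and $r(a)\ge\alpha=1/(8m)$. Sending $\alpha$ along $a$ lowers $\Phi$ by at least $\alpha/4-\alpha^2\ge3\alpha/16$, contrary to (3).

The final saturations therefore change each excess by at most $1/16$, and each derivative by at most $1/8$. Afterwards every residual arc has derivative greater than $-1/2$. Its price then exceeds $-3K$, and so is at most its unclipped value. Hence $\ell(v)-\ell(w)$ is less than 1 if the arc is forward and less than 0 if it is backward.

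There are $(J+1)T=O(K\log^3n)$ passes. The proof needs each $x^t_a$ only to within $\xi$, so we may evaluate the update approximately on a slightly finer grid. The update is polynomially Lipschitz in the prices, the residual capacities, and the $z_v(f_j)$. Thus $O(\log n)$ bits of these numbers suffice, and binary search finds them once per stage. An exponential to this precision is a product of $O(1)$ entries from tables of size $O(n)$. ∎

## 4 Guessing the Saturated Arcs

A *guess* is a pseudoflow $g$ that saturates a chosen arc of every edge. We call the chosen arcs backward and their reversals forward. After each guess we receive a *report*, which is a set of backward arcs with no ends in common. Reported arcs are called *marked*. The rule of this section keeps the number of marks small, however the reports are chosen.

Put $\Lambda=\lceil\log_2(5n)\rceil$, $d=200\Lambda^3$, and $\eta=1/(5\Lambda)$. We maintain a directed multigraph, the *ledger*, on $5n$ *tokens*. Initially it has no arcs. Each current vertex holds its own token. Let $A_{xy}$ be the number of ledger arcs from $x$ to $y$ minus the number from $y$ to $x$, and let $D$ be the diagonal matrix of total degrees. Define the Hermitian matrices
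$$Z=\mathrm i\eta A-\eta^2D/2,\qquad W=\sum_{j=0}^{66\Lambda}Z^j/j!.$$

**Guessing Rule:** On each edge, saturate an arc whose tail and head hold tokens $x$ and $y$ with $\operatorname{Im}W_{xy}\le0$.

**Reporting Rule:** Process the reported arcs one at a time. Let $x$ and $y$ be the tokens at the tail and head of the next one. If the ledger has a path of fewer than $d$ arcs from $y$ to $x$, contract the two vertices and give the result an unused token. Otherwise add $(x,y)$ to the ledger. A vertex whose token reaches degree $d$ takes an unused token. Old tokens keep their ledger arcs.

**Lemma 2.** *Fewer than $n(d+1)$ arcs are reported in all, counting repetitions, and each can be processed in $O(\log^4n)$ passes. At all times, the input vertices within any current vertex are mutually reachable by marked input arcs.*

*Proof.* A token is only ever held by one set of input vertices. By induction, a ledger path therefore yields a path of marked arcs, which proves the last claim.

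Let $M$ be the number of ledger arcs. We show by induction that between reports
$$M<nd\quad\text{and}\quad\operatorname{tr}e^Z\le5n+M.\tag{4}$$
During the next report $M$ stays below $nd+n/2$. Hence at most $2n+2M/d\le5n$ tokens are used, and $5n+M\le2^{5\Lambda}$.

Whenever the trace bound holds with such an $M$, the largest eigenvalue of $Z$ is less than $4\Lambda$. The spectrum of $\mathrm iA$ is symmetric and $\eta^2d/2=4\Lambda$, so in the operator norm
$$\|A\|<40\Lambda^2,\qquad\|Z\|\le12\Lambda.\tag{5}$$
In particular $\|W-e^Z\|\le1$ when the guess is made.

A report adds to $Z$ a matrix $H$ made of disjoint $2\times2$ blocks $\eta Y-\eta^2I/2$, where $Y=\left(\begin{smallmatrix}0&\mathrm i\\-\mathrm i&0\end{smallmatrix}\right)$. The exponential of a block is $e^{-\eta^2/2}(I\cosh\eta+Y\sinh\eta)$, and $\cosh\eta\le e^{\eta^2/2}$. The Golden–Thompson inequality [11, 22] states that $\operatorname{tr}e^{Z+H}\le\operatorname{tr}(e^Ze^H)$ for Hermitian $Z$ and $H$. So each new arc $(x,y)$ raises the trace by at most
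$$2e^{-\eta^2/2}\sinh\eta\cdot\operatorname{Im}(e^Z)_{xy}\le2\sinh\eta\le1.$$
The trace bound persists, and hence so does (5).

It remains to bound $M$. The ledger has no directed cycle of at most $d$ arcs. Put $\beta=1/(20\Lambda)$. We claim that every subgraph with $M'\ge1$ arcs has a linear order violated by at most $\beta M'\log_2M'$ of them.

Take the out-ball and in-ball of radius $r=100\Lambda^2+1$ about any token. They share only their center, so one of them, say the out-ball, spans at most $M'/2$ arcs. Some smaller out-ball spans $a$ arcs and has at most $\beta a$ arcs leaving it. Otherwise the ball of radius $r$ would span at least $(1+\beta)^{r-1}\ge2^{5\Lambda}\ge M'$ arcs. Put this smaller ball last, and order both parts recursively. With $0\log_20=0$, the number of violations is at most
$$\beta a+\beta a\log_2a+\beta(M'-a)\log_2M'\le\beta M'\log_2M'.$$
This proves the claim.

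Thus some order of all the tokens has at most $M/4$ violations, and in it $\sum_{x<y}A_{xy}\ge M/2$. Halve this order recursively, to depth $\Lambda$. An interval with halves $I$ and $I'$ contributes at most $\|A\|\sqrt{|I||I'|}$ to the sum, so each level contributes at most $5n\|A\|/2$. By (5), $M\le5n\Lambda\|A\|<nd$. This proves (4). Every reported arc that does not enter the ledger causes a contraction, so the count follows.

To implement the rules, store $W_{xy}$ only for the network edges. These entries are zero at an unused token. Adding one ledger arc changes $Z$ to $Z'=Z+H$, where $H$ has two non-zero rows and columns. It changes $W$ by
$$\sum_{i+j<66\Lambda}Z'^iHZ^j/(i+j+1)!.$$
Grouped by $i$, this is a sum of $O(\Lambda)$ outer products. Their factors come from $O(\Lambda)$ sparse matrix-vector products of $O(nd)$ operations each. Each stored entry is then updated in $O(\Lambda)$ operations. The path test is a breadth-first search of $d$ levels on $O(nd)$ arcs. All this fits in $O(\log^4n)$ passes. ∎

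## 5 Exact Balancing via Guessing

Let $B=5n\sum_v\omega(v)$, and let $L=O(\log n)$ be the least integer with $2^L>8nm^3B$. Given a pseudoflow $f$ and a scale $\varepsilon$, to *trim* is to lower each capacity $c(a)$ to $\min\{c(a),f(a)+B\varepsilon\}$. Trimming does not change which arcs are residual for $f$.

For any pseudoflow, exactly one offset satisfies $\operatorname{med}h=\mu$. It is the median of the ratios $e(v)/(3n\sigma(v))$, taken as in the definition of $\operatorname{med}$. Indeed, $h(v)-\mu$ has the sign of $e(v)-3n\sigma(v)\mu$. We call this the *natural offset*.

**Guess-and-Balance Algorithm:** Repeat the following *phase*.

> **Guess:** Form a guess $g$, and let $\mu$ be its natural offset. If $g$ is balanced, stop. Otherwise let $\Delta>0$ be the maximum over the arcs of $\min\{r(v,w),h(v)-h(w)\}$. Obtain $f$ from $g$ by saturating all arcs of drop greater than $m\Delta$. Set $\varepsilon=2m\Delta$ and $K=1$, and trim.
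>
> **Balance:** Make *attempts* until $L$ in a row succeed. In an attempt, let $\bar h$ be the current heights, and run the settling algorithm on $f$ with offset $\operatorname{med}\bar h$, scale $\varepsilon/2$, and parameter $K$. The attempt succeeds if the clipped heights of the output equal its heights. In that case adopt the new pseudoflow, offset, and scale, and trim. Otherwise discard them and double $K$.
>
> **Report:** Let $\rho=B\varepsilon$. Call a forward arc $a$ *wrong* if $f(a)-g(a)\ge nm\rho$. Choose a maximal matching of wrong arcs greedily, and report their reversals. When a contraction removes an edge, freeze its flow at the current value.

Within a phase, every pseudoflow is at least $g$ on the forward arcs. For a pseudoflow $f^*$, let $k(f^*,\varepsilon)$ be the largest number of forward arcs with $f^*(a)-g(a)\ge\varepsilon/m$ on a simple path, or 1 if that is larger. This number is at most $n$, and it can only grow as $\varepsilon$ shrinks. The accuracy of a settled pseudoflow depends on it rather than on the lengths of paths.

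**Lemma 3.** *Let $f^*$ be balanced at offset $\mu^*$, with heights $h^*$. Let $f$ be a pseudoflow in the same network, with heights $h$ at offset $\mu$. Suppose $f$ is $\varepsilon$-settled, $\varepsilon\ge0$, for labels $\ell(v)$ lying between $h(v)$ and $h^*(v)$. Then, with $k=k(f^*,\varepsilon)$,*
$$|\ell(v)-h^*(v)|\le k\varepsilon+|\mu-\mu^*|.$$
*If $v$ is loaded, the last term can be divided by 4.*

*Proof.* Call an arc *major* if $f^*(a)>f(a)$, unless it is a forward arc with $f^*(a)-g(a)<\varepsilon/m$. A major arc is residual for $f$, and its reversal is residual for $f^*$. Every other arc has $f^*(a)-f(a)\le\varepsilon/m$.

Suppose $t=\ell(v)-h^*(v)-k\varepsilon>0$. Let $S$ be the set reachable from $v$ by major arcs, and let $|S|$ count its input vertices. Each $w\in S$ has $\ell(w)\ge\ell(v)-k\varepsilon$ and $h^*(w)\le h^*(v)$. Hence $h(w)-h^*(w)\ge t$. At $v$ itself the difference is at least $t+\varepsilon$. No major arc leaves $S$, so
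$$t\,\omega(S)+\varepsilon\le\sum_{w\in S}\omega(w)\bigl(h(w)-h^*(w)\bigr)\le\varepsilon+|\mu-\mu^*|\,|S|.$$
Now $\omega(S)\ge|S|$, and $\omega(S)\ge4|S|$ if $v$ is loaded. This gives the upper bounds on $\ell(v)$. The lower bounds follow in the same way from the set of vertices that can reach $v$. ∎

With $\varepsilon=0$, the lemma shows that the median balanced height is a $1/4$-Lipschitz function of the offset. This function has a unique fixed point. Thus solutions exist, and they all have the same offset, heights, and excesses. From now on these are $\mu^*$, $h^*$, and $e^*$.

**Lemma 4.** *Each trimming preserves a solution, and hence preserves $\mu^*$ and $h^*$. An attempt to reach scale $\varepsilon$ succeeds if $K>15k(f^*,\varepsilon)$ for some solution $f^*$ of the current network.*

*Proof.* We show that the current $f$ is always $\varepsilon$-settled, and that every solution $f^*$ satisfies
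$$|\mu-\mu^*|\le4k\varepsilon,\qquad k=k(f^*,\varepsilon).\tag{6}$$

The arcs saturated in passing from $g$ to $f$ have residual capacity at most $\Delta$. So heights change by at most $m\Delta/2=\varepsilon/4$, and drops by at most $m\Delta$. It follows that $f$ starts $\varepsilon$-settled, with $|\operatorname{med}h-\mu|\le\varepsilon/4$. Lemma 3 gives $|\mu-\mu^*|\le\varepsilon/4+k\varepsilon+|\mu-\mu^*|/4$, which implies (6).

Whenever (6) holds, Lemma 3 gives
$$|h(v)-h^*(v)|\le5k\varepsilon,\qquad|\operatorname{med}h-\mu^*|\le2k\varepsilon.\tag{7}$$
The second bound implies (6) for the offset and scale of the next attempt. If that attempt succeeds, its output is settled by Lemma 1, whose assumptions hold with $R=4B$.

By (6) and (7), $|e(v)-e^*(v)|\le9n\omega(v)\varepsilon$. Decompose $f^*-f$ into paths and cycles that follow its direction on every edge, and discard the cycles. The paths carry at most $B\varepsilon$ in total. Adding them to $f$ gives a solution that survives trimming. Conversely, any solution of the trimmed network has excesses $e^*$, and so was a solution before trimming. Thus (6) persists.

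Now consider an attempt to reach scale $\varepsilon$ with $K>15k$. By (7) at scale $2\varepsilon$, we have $|\bar h-h^*|\le10k\varepsilon$. So $h^*$ lies within the clipping range, and the clipped heights $\ell$ of the output lie between its heights and $h^*$. Lemmas 1 and 3 give $|\ell-h^*|\le5k\varepsilon$. Then $|\ell-\bar h|<K\varepsilon$, so nothing was clipped. In particular $K$ never exceeds $30n$. ∎

**Lemma 5.** *A phase that does not stop the algorithm reports some number $\nu\ge1$ of arcs and takes $O(\nu\log^4n)$ passes.*

*Proof.* Let $\varepsilon$, $\rho$, and $K$ have their final values in the phase. Let $f^*$ be a solution after the last trimming. It is within $\rho$ of $f$ on every arc, and it is a solution throughout the phase.

Suppose no arc is wrong, and put $\Theta=nm\rho$. Then $f^*$ and $g$ differ by at most $2\Theta$ on each arc. Their excesses differ by at most $m\Theta$, their natural offsets by at most $m\Theta/(3n)$, and their heights by at most $2m\Theta$. An arc with residual capacity above $2\Theta$ for $g$ is residual for $f^*$, so its drop for $g$ is at most $4m\Theta$. Hence
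$$\Delta\le4m\Theta\le8nm^3B\,2^{-L}\Delta<\Delta,$$
a contradiction. So $\nu\ge1$.

If $K>1$, the last failed attempt had parameter $K/2$ and aimed at scale $\varepsilon'=2^{L-1}\varepsilon$. Since $\varepsilon'/m\ge\Theta+\rho$, every arc counted by $k(f^*,\varepsilon')$ is wrong. The $2\nu$ ends of the matching cover all wrong arcs, so a simple path contains at most $4\nu$ of them. Lemma 4 now gives $K\le120\nu$.

Each value of $K$ is used for at most $L$ attempts, so balancing takes $O(\nu\log^4n)$ passes. The greedy matching takes $O(\nu)$ passes, and the report takes $O(\nu\log^4n)$. ∎

By Lemmas 2 and 5, the algorithm stops after $O(n\log^7n)$ passes. We must still undo the contractions.

A reported arc $(v,w)$ is residual for the solution $f^*$ above, under the capacities at the start of its phase. So $h^*(v)\le h^*(w)$. By Lemma 2 and induction over the phases, only vertices of equal height $h^*$ are contracted. Such a contraction takes a solution to a solution with the same offset and heights. Thus $\mu^*$ and $h^*$ remain those of the input network, and $e^*$ adds up over contracted sets.

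**Expansion:** Combine the final guess with the frozen flows to obtain a pseudoflow on the input network, with excesses $e$. Compute $e^*$ on the input vertices from the final heights and offset. Each input vertex is its own *root*, and when $X$ and $Y$ are contracted the union inherits the root of $Y$. For each such contraction, transfer $e(X)-e^*(X)$ from the root of $X$ to the root of $Y$, sending a negative amount in the opposite direction. Use a simple path of arcs that were marked by the time of that contraction.

**Lemma 6.** *Expansion yields a solution of the input network in $O(n\log^4n)$ passes.*

*Proof.* The paths exist by Lemma 2. The transfers gather the discrepancy $e-e^*$ of each final vertex at its root, where it sums to zero. So the resulting excesses are $e^*$.

We check the capacities. Let $\rho_i$ be the value of $\rho$ in phase $i$. After that phase all widths are at most $2\rho_i$. If phase $i+1$ makes a report, it has a wrong arc, so $nm\rho_{i+1}\le2\rho_i$. Thus the $\rho_i$ decrease.

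Suppose $X$ is contracted in phase $i$. On each edge leaving $X$, the combined pseudoflow and that phase's solution $f^*$ differ by at most $2\rho_i$. So the transfer is at most $m\rho_i$ in absolute value. An arc marked in phase $j$ therefore receives at most $(n-1)m\rho_j$ in total. Trimming in phase $j$ removed at least $(nm-1)\rho_j$ of its capacity, so its input capacity is respected.

The paths are found by fewer than $n$ simultaneous breadth-first searches, each of at most $n$ levels, on $O(n\log^3n)$ marked arcs. ∎

The algorithm is strongly polynomial. For rational input, each guess or attempt multiplies a common denominator of the capacities, flows, offset, and scale by $n^{O(1)}$. Their magnitudes stay within a polynomial factor of the largest input. The auxiliary numbers of Sections 3 and 4 have polylogarithmically many bits.

## 6 Ordinary and Parametric Maximum Flows

Consider a network with source $s$ and sink $t$. Suppose each arc $(s,v)$ with $v\ne t$ has capacity $c(s,v)+\lambda\sigma(v)$, where $\lambda\ge0$, and all other capacities are fixed. Delete $s$ and $t$, and set $b(v)=c(s,v)-c(v,t)$, counting missing arcs as zero. For any pseudoflow on what remains, the cut $\{s\}\cup S$ has capacity
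$$C(\lambda)+\sum_{v\in S,\;w\notin S}r(v,w)-\sum_{v\in S}\bigl(e(v)+\lambda\sigma(v)\bigr),\tag{8}$$
where $C(\lambda)$ does not depend on $S$.

**Theorem 1.** *For arbitrary real capacities, an exactly balanced pseudoflow, a minimum cut, and a maximum flow can be found by a deterministic strongly polynomial algorithm in $O(n\log^7n)$ passes. It uses $O(nm\log^7n)$ operations and $O(n\log^8n)$ parallel time.*

*Proof.* Take all slopes to be zero and find a solution. No residual arc leaves $S=\{v:e(v)>0\}$, so $S$ minimizes (8). Let $F$ be the capacity of this cut. Now treat $s$ and $t$ as ordinary vertices with supplies $F$ and $-F$, set the other supplies to zero, and solve again. A maximum flow has zero excess everywhere, and so is a solution. By uniqueness the computed solution also has zero excess everywhere, and so is a maximum flow. ∎

Following [21], a *cut function* assigns values $\lambda(v)$, possibly infinite, such that $\{s\}\cup\{v:\lambda(v)\le\lambda\}$ is a minimum cut for every $\lambda\ge0$. The median condition in the definition of a solution gives an even split, on which we can recurse.

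**Theorem 2.** *If the slopes $\sigma(v)$ are non-negative integers bounded by a fixed polynomial in $n$, and the capacities $c$ are arbitrary non-negative reals, then a cut function can be found deterministically in $O(n\log^8n)$ passes.*

*Proof.* By (8), it suffices to find a pseudoflow and values $\lambda(v)\in[-\infty,\infty]$ with two properties:

(i) Every arc $(v,w)$ with $\lambda(v)<\lambda(w)$ is saturated.

(ii) The quantity $e(v)+\lambda\sigma(v)$ is non-negative for real $\lambda\ge\lambda(v)$ and non-positive for real $\lambda\le\lambda(v)$.

A single vertex is trivial. Otherwise, find a solution. If no vertex is loaded, set $\lambda(v)=-\infty$ where $e(v)>0$ and $\lambda(v)=\infty$ elsewhere.

If some vertex is loaded, put $\lambda^*=-3n\mu^*$. Partition the vertices into $V^+,V^0,V^-$ by the sign of $h^*(v)-\mu^*$, which is also the sign of $e^*(v)+\lambda^*\sigma(v)$. All arcs from a higher part to a lower one are saturated. Fix the flows between parts, and absorb them into the supplies. On $V^0$, keep the flow and set $\lambda(v)=\lambda^*$. Solve $V^+$ and $V^-$ recursively, as separate input networks.

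Suppose $S=\{v\in V^+:\lambda(v)>\lambda^*\}$ is non-empty. By (i), the recursive pseudoflow saturates every arc from $V^+\setminus S$ into $S$. It therefore gives $S$ a total excess of at least $e^*(S)>-\lambda^*\sigma(S)$, which contradicts (ii). So $\lambda(v)\le\lambda^*$ on $V^+$, and symmetrically $\lambda(v)\ge\lambda^*$ on $V^-$. Properties (i) and (ii) now hold for the whole network.

Each of $V^+$ and $V^-$ contains at most half the loaded vertices, so the recursion has $O(\log n)$ levels. The subproblems on a level are disjoint and can share their passes. ∎

For fixed slopes, our algorithm examines the capacities only by testing the signs of linear functions of them. Among such algorithms with polynomial work, its parallel time is optimal up to a polylogarithmic factor.

**Theorem 3.** *Suppose a deterministic minimum cut algorithm has access to the capacities only through rounds of at most $p$ simultaneous sign tests of affine functions. On some network with at most $n$ vertices, it needs at least $\lfloor n/2-1\rfloor/\log_2(2p+1)$ rounds.*

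*Proof.* Let $k=\lfloor n/2-1\rfloor$ and $\zeta=2^{-k-4}$. Take $2k$ vertices besides $s$ and $t$. Describe a cut by signs $x_i,x'_i$ for $1\le i\le k$, where $+1$ means the source side. For $\theta\in[-1,1]$ consider
$$-\sum_{i=1}^k\zeta^i\Bigl[x_i\Bigl(\theta+\sum_{j<i}2^{-j}x'_j\Bigr)+x'_i\Bigl(-\theta+\sum_{j<i}2^{-j}x_j\Bigr)\Bigr].$$
Up to a constant, this is the cut capacity of a network whose capacities are affine in $\theta$. A term $-\alpha xx'$ is an edge with capacity $2\alpha$ in each direction. A term $\mp\zeta^i\theta x$ is a source arc of capacity $\zeta^i(1\pm\theta)$ together with a sink arc of capacity $\zeta^i(1\mp\theta)$.

Let $\theta=\sum_{j=1}^k2^{-j}a_j$ for signs $a_j$. We claim that $x=a$, $x'=-a$ is the unique minimum cut. Suppose another cut first differs from it at index $i$. Its $i$-th bracket is $(x_i-x'_i)\sum_{j\ge i}2^{-j}a_j$. The sum has sign $a_i$ and magnitude at least $2^{-k}$, so this cut loses at least $2^{1-k}\zeta^i$ at index $i$. Every bracket has magnitude at most 4, so later indices recover at most $16\zeta^{i+1}=2^{-k}\zeta^i$. This proves the claim.

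The algorithm must thus produce $2^k$ different outputs as $\theta$ varies. The values of $\theta$ consistent with any history form an interval, and one round divides an interval into at most $2p+1$ parts. ∎

## 7 Remarks

Our gain is in the number of passes and in parallel time. The total work does not improve on the best sequential bounds, and we have not tried to minimize the constants or the powers of $\log n$.

The settling algorithm is local, but the full algorithm also takes maxima and medians and sums over contracted sets. We do not know whether $\tilde O(n)$ rounds suffice for real capacities when only neighbors can communicate.

Theorem 2 uses the bound on the slopes to keep heights and flows on comparable scales. It remains open to obtain the same number of passes for arbitrary real slopes or for nonlinear parametric capacities.
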